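# Approximate Nash equilibria in average-cost mean-field games with coupled dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the transitions of the agents depend on the empirical distribution of their states, a mean-field equilibrium need not be an approximate Nash equilibrium of the finite-agent game with average cost. We construct approximate equilibria in history-dependent policies without assuming contraction, monotonicity or stability of the population dynamics.

First, we take a Polish state space, compact actions and bounded costs, under continuity, drift and minorization conditions. We suppose that a suitable finite-valued summary of the empirical distribution is announced at fixed, arbitrarily long intervals. Every large game then has an $\varepsilon$-Nash equilibrium in which all agents, except an expected number of at most $8/\varepsilon$, use finite-horizon mean-field policies. In general, the exceptions cannot be removed.

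Second, we let each agent see only its own states and disturbances. We suppose that, up to a common cost, the population affects an agent only through these disturbances, that their law depends smoothly on finitely many averages, and that agents forget their initial states. The $N$-agent game then has an $O((\log^2N/N)^{1/7})$-Nash equilibrium.

## 1. Introduction

This paper concerns discrete-time games with average cost in which many identical agents interact through the empirical distribution of their states. This distribution enters both the costs and the transition probabilities. Our goal is to obtain approximate Nash equilibria when the number $N$ of agents is large.

Mean-field games originate in the work of Huang, Malhamé and Caines [8] and Lasry and Lions [11]. One solves a limiting problem in which an agent has no effect on the population, and then uses the solution in the finite game. For discounted cost, this program was carried out with coupled dynamics in [17]. The average cost is harder, because the horizon tends to infinity before $N$ does.

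Saldi [16] proved that stationary mean-field equilibria exist on Polish spaces under drift and minorization conditions. His approximation theorem, however, requires transitions that do not depend on the empirical distribution, as does the finite-agent analysis of Biswas [3]. Więcek [20] showed that the approximation can fail, and established it in two special cases. Anahtarci, Kariksiz and Saldi [2] allow coupled dynamics under a contraction condition. In continuous time, Cohen and Zell [5] treat feedback on the empirical distribution under Lasry–Lions monotonicity. Yardim, Goldman and He [21] show that mean-field policies can require exponentially many agents in the horizon. The converse question, on limits of finite-agent equilibria, is studied in [4, 19]. General existence results for ergodic stochastic games, such as [13], require observation of the whole state and do not yield mean-field policies.

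With coupled dynamics there are two obstacles. The population may leave any prescribed flow of measures, since it may oscillate or move between several attractors. Moreover, a single agent is not negligible in the long run: it can change the fraction of time spent near each attractor by an amount that does not vanish as $N\to\infty$ (Example 3.5).

We remove the second obstacle by a general principle (Theorem 3.3). Suppose that agents who follow a policy $\sigma$ do almost as well as any member of a small deviating group. Then a deviation can help its author only by helping almost everybody. Since the social cost is bounded, a bounded number of *volunteers* can exhaust such opportunities, and the result is an approximate Nash equilibrium.

We construct such a policy $\sigma$ in two settings.

- Theorem 3.4 makes only the assumptions on the model used for existence in [16]. Agents see their own states and an occasional finite-valued announcement about the population.
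- Theorem 3.6 uses no public information. Agents see their own states and disturbances, and the model satisfies the structural Assumption 2. As a consequence, a class of models with additive Gaussian noise and mean-field coupling of arbitrary strength has approximate equilibria when agents see only their own states (Corollary 3.7).

To our knowledge, these are the first such results for coupled dynamics with no stability condition on the population. Unlike in [16], both the equilibrium policies and the deviations may use memory.

Several ingredients have earlier origins. Comparing a deviator with the agents who conform goes back to evolutionary game theory [18, 6]. The influence of single players in large games is studied in [1], and population-dependent policies in [15]. Our descent argument is of Frank–Wolfe type [7]. Section 6 adapts a standard argument from universal prediction [12] and uses a change of measure in the spirit of [9].

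Section 2 describes the mean-field model. Section 3 formulates the finite-agent game and states the results. Sections 4–6 contain the proofs, and Section 7 concludes.

**Notation.** For a Polish space $\mathsf E$, $\mathcal P(\mathsf E)$ is the set of Borel probability measures with the weak topology. We write $\operatorname{sp}(f)=\sup f-\inf f$ and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. Relative entropy is denoted by $H(\mu|\nu)$, and Pinsker's inequality reads $2\|\mu-\nu\|^2\le H(\mu|\nu)$. We use the following fact [10, Theorem 3.5]. If $f_n$ are uniformly bounded measurable functions, $f_n(e_n)\to f(e)$ whenever $e_n\to e$, and $\mu_n\to\mu$ weakly, then

$$\int f_n\,d\mu_n\to\int f\,d\mu. \tag{1.1}$$

## 2. Mean-field model and finite-horizon equilibria

The model consists of Polish state and action spaces $\mathsf X$ and $\mathsf A$, a transition kernel $p:\mathsf X\times\mathsf A\times\mathcal P(\mathsf X)\to\mathcal P(\mathsf X)$, a bounded measurable cost $c$, and an initial distribution $\mu_0$. We normalize $c$ to take values in $[0,1]$.

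**Assumption 1.**

- (a) The cost $c$ is continuous.
- (b) The kernel $p$ is weakly continuous.
- (c) $\mathsf A$ is compact.
- (d) There is a measure $\lambda$ with $\delta:=\lambda(\mathsf X)>0$ such that $p(\cdot|x,a,\mu)\ge\lambda$ for all $(x,a,\mu)$.
- (e) There are $\alpha\in(0,1)$, $b\in[0,\infty)$ and a continuous $w:\mathsf X\to[0,\infty)$ with compact sublevel sets such that, for all $(x,a,\mu)$,
$$\int w(x')\,p(dx'|x,a,\mu)\le\alpha w(x)+b.$$

These are the conditions of [16], where $b=\int w\,d\lambda$. They make one agent ergodic when the population is frozen, but they do not make the population stable. For this reason we work with non-stationary equilibria.

Given a horizon $T$ and a flow $\nu=(\nu_0,\dots,\nu_{T-1})$ in $\mathcal P(\mathsf X)$, put $V_T=0$ and

$$Q_t(x,a,\mu)=c(x,a,\mu)+\int V_{t+1}(x')\,p(dx'|x,a,\mu),\qquad V_t(x)=\min_aQ_t(x,a,\nu_t).$$

**Definition 2.1.** Let $\eta>0$. An *$\eta$-mean-field equilibrium of horizon $T$* consists of a flow $\nu$ and weakly continuous kernels $\zeta_0,\dots,\zeta_{T-1}$ on $\mathsf A$ given $\mathsf X$ with two properties. Each $\zeta_t(\cdot|x)$ is concentrated on $\{a:Q_t(x,a,\nu_t)\le V_t(x)+\eta\}$, and

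$$\nu_{t+1}=\int p(\cdot|x,a,\nu_t)\,\zeta_t(da|x)\,\nu_t(dx),\qquad t<T-1. \tag{2.1}$$

For $R>b/(1-\alpha)$, let $\mathcal P_R=\{\mu:\int w\,d\mu\le R\}$. This set is nonempty, convex and compact.

**Proposition 2.2.** *Under Assumption 1, for all $T$, $\eta>0$ and $\mu\in\mathcal P_R$, there is an $\eta$-mean-field equilibrium of horizon $T$ with $\nu_0=\mu$.*

The proof, a standard fixed point argument, is given in Section 5.

## 3. Finite-agent game

Agent $i\in\{1,\dots,N\}$ has state $x_i(t)$ and action $a_i(t)$ at time $t$. The empirical distribution of the states is denoted by $e_t$. The initial states are independent with law $\mu_0$. Given the past and the current actions, the next states are independent with laws $p(\cdot|x_i(t),a_i(t),e_t)$.

At time $t$, Agent $i$ receives an observation $o_i(t)$. We consider two information structures.

- **(I1)** $o_i(t)=O_t(x_i(t),e_t)$, where the $O_t$ are measurable maps into a Polish space and are the same for all agents.
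- **(I2)** $o_i(t)$ consists of the agent's own state and its last disturbance, as defined after Assumption 2.

A *policy* is a sequence of measurable maps giving $a_i(t)$ as a function of $o_i(0),\dots,o_i(t)$ and a private uniform random seed. The seeds are independent of each other and of the initial states. One seed supplies countably many independent random draws. In particular, the *mixture* $(1-u)\pi+u\pi'$, which privately chooses between $\pi$ and $\pi'$ at time $0$, is again a policy.

For a profile $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$, let

$$J_{i,n}(\boldsymbol\pi)=\frac1nE^{\boldsymbol\pi}\sum_{t=0}^{n-1}c(x_i(t),a_i(t),e_t),\qquad J_i(\boldsymbol\pi)=\limsup_{n\to\infty}J_{i,n}(\boldsymbol\pi).$$

Each $J_{i,n}$ is affine under mixtures of any one agent's policy, and the game is invariant under permutations of the agents.

**Definition 3.1.** A policy $\pi$ is a *symmetric $\varepsilon$-Nash equilibrium* if, for every policy $\pi'$,
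$$J_1(\pi,\dots,\pi)\le J_1(\pi',\pi,\dots,\pi)+\varepsilon.$$

This definition compares one agent's costs under two profiles, whose populations may behave very differently in the long run. The next one compares two agents under the same profile.

**Definition 3.2.** Let $\theta_0,\theta_1\ge0$. A policy $\sigma$ is *$(\theta_0,\theta_1)$-unbeatable* if, for every $k$, every profile in which at most $k$ policies differ from $\sigma$, every $i$ with $\pi^i=\sigma$ and every $j$,

$$\limsup_{n\to\infty}\big(J_{i,n}(\boldsymbol\pi)-J_{j,n}(\boldsymbol\pi)\big)\le\theta_0+\theta_1k.$$

**Theorem 3.3.** *Under either information structure, let $\sigma$ be $(\theta_0,\theta_1)$-unbeatable, and let $\gamma\in(0,1]$. There are a policy $\tau$ and a number $0\le\kappa\le\min\{N,2/\gamma\}$ such that*

$$\pi^*=\Big(1-\frac\kappa N\Big)\sigma+\frac\kappa N\,\tau \tag{3.1}$$

*is a symmetric $\varepsilon$-Nash equilibrium, with*
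$$\varepsilon=\gamma+\theta_0+\frac3\gamma\Big(\theta_1+\frac1N\Big).$$

The agents who draw $\tau$ are the volunteers. Their expected number is $\kappa$.

Our first main result allows any dependence of the transitions on the population that is compatible with Assumption 1.

**Theorem 3.4.** *Suppose that Assumption 1 holds. Let $\varepsilon\in(0,1)$, and let $T\ge16/(\delta\varepsilon)$ be an integer. There exist a measurable map $\ell$ from $\mathcal P(\mathsf X)$ to a finite set, an $(\varepsilon/16)$-mean-field equilibrium $(\zeta^l,\nu^l)$ of horizon $T$ for each value $l$ of $\ell$, and an integer $N(\varepsilon,T)$ with the following property.*

*Let $N\ge N(\varepsilon,T)$. Consider any information structure of type (I1) in which agents observe their own states at all times and $\ell(e_t)$ at the multiples of $T$. Let $\sigma$ be the policy that reads $l=\ell(e_t)$ at each multiple of $T$ and then uses $\zeta^l_0,\dots,\zeta^l_{T-1}$. Then there is a symmetric $\varepsilon$-Nash equilibrium of the form (3.1) with $\kappa\le8/\varepsilon$.*

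Neither $\ell$ nor $\sigma$ depends on $N$. The theorem covers both agents who see only their states and the announcements, and agents who see $e_t$ at all times. The following example shows that it is false with $\kappa=0$.

**Example 3.5.** Let $\mathsf X=\{-1,1\}$ and $\mathsf A=\{0,1\}$. With $\bar\mu$ the mean of $\mu$, put

$$p(x'|x,a,\mu)=\frac{e^{x'(2\bar\mu+a)}}{2\cosh(2\bar\mu+a)},\qquad c(x,a,\mu)=\frac{1-\bar\mu}3+\frac a6.$$

Assumption 1 holds. For every flow, $V_t$ is constant in $x$, so $Q_t(x,1,\mu)=Q_t(x,0,\mu)+1/6$. Hence the policy $\sigma$ of Theorem 3.4 always chooses action $0$.

Suppose that each Agent $i$ uses a constant action $a_i$, and let $\bar x$ denote the mean of the states. As in [14], the invariant law is proportional to $\prod_ie^{a_ix_i}\cosh(2\bar x+a_i)$. Indeed, this weight times the transition probability is the symmetric expression
$$2^{-N}\exp\Big(\sum_ia_i(x_i+x_i')+2N\bar x\bar x'\Big).$$

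If all $a_i=0$, then $\bar x$ has a symmetric law and each agent pays $1/3$. By Stirling's formula, this law concentrates as $N\to\infty$ on the maximizers of $\log\cosh(2s)$ plus the binary entropy of $(1+s)/2$. The critical points satisfy $s=\tanh(2\tanh2s)$, and hence $s=\tanh2s$. The maximizers are the nonzero solutions $\pm s_*$, with $s_*\approx0.9575$.

Now let Agent 1 alone choose action $1$, and put $v=\tanh1$. Up to normalization, the law of $\bar x$ is multiplied by $(1+v\bar x)(1+v\tanh2\bar x)$. The limiting weights of $\pm s_*$ are therefore proportional to $(1\pm vs_*)^2$, and

$$E\bar x\to\frac{2vs_*^2}{1+v^2s_*^2}>0.9.$$

For large $N$, Agent 1 pays less than $1/5$. Thus $\sigma$ is not a $1/8$-Nash equilibrium, although it is optimal against every flow.

We now turn to games with no public information.

**Assumption 2.** There are a Polish space $\mathsf Y$, a compact convex set $\mathsf G\subset\mathbb R^m$, a kernel $q$ on $\mathsf Y$ given $\mathsf G$, constants $C_0\ge1$ and $\beta\in(0,1)$, and measurable maps

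$$\phi:\mathsf X\to\mathsf G,\quad F:\mathsf X\times\mathsf A\times\mathsf Y\to\mathsf X,\quad \hat c:\mathsf X\times\mathsf A\times\mathsf Y\to[-C_0,C_0],\quad d:\mathsf X^2\to[0,1],$$

such that the following hold for all values of the arguments, where $g(\mu)=\int\phi\,d\mu$.

- (a) $p(\cdot|x,a,\mu)$ is the law of $F(x,a,y)$ when $y\sim q(\cdot|g(\mu))$. Moreover, for some bounded measurable $c_0$,
$$c(x,a,\mu)=\int\hat c(x,a,y)\,q(dy|g(\mu))+c_0(\mu).$$
- (b) $H\big(q(\cdot|g)\,\big|\,q(\cdot|g')\big)\le C_0|g-g'|^2$.
- (c) Both $|\phi(x)-\phi(x')|$ and $|\hat c(x,a,y)-\hat c(x',a,y)|$ are at most $C_0d(x,x')$, and
$$\int d\big(F(x,a,y),F(x',a,y)\big)\,q(dy|g)\le\beta\,d(x,x').$$

Under this assumption we realize the game as $x_i(t+1)=F(x_i(t),a_i(t),y_i(t))$. Given the past and the current actions, the *disturbances* $y_i(t)$ are independent with law $q(\cdot|g(e_t))$. In (I2), $o_i(0)=x_i(0)$ and $o_i(t)=(x_i(t),y_i(t-1))$ for $t\ge1$.

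Condition (c) says that one agent forgets its initial state when its actions and disturbances are given. It does not restrict the feedback through the population, since $C_0$ is arbitrary.

**Theorem 3.6.** *Under Assumption 2 and information structure (I2), there is a constant $C$ such that, for every $N\ge3$ and every $\mu_0$, the game has a symmetric $C(\log^2N/N)^{1/7}$-Nash equilibrium.*

**Corollary 3.7.**

*(i) Let $\mathsf X=\mathbb R^m$ and*

$$x_i(t+1)=f(x_i(t),a_i(t))+\int\phi\,de_t+v_i(t),\qquad c(x,a,\mu)=c_1\Big(x,a,\int\phi\,d\mu\Big),$$

*where the $v_i(t)$ are i.i.d. nondegenerate Gaussian vectors. Assume that $\phi$ is bounded and Lipschitz, that $f$ is bounded, measurable and $\beta$-Lipschitz in $x$ with $\beta\in(0,1)$, and that $c_1(x,a,g)$ is measurable, $[0,1]$-valued and Lipschitz in $(x,g)$ uniformly in $a$. Let each agent observe only its own states. Then, for every $\varepsilon>0$ and all sufficiently large $N$, there is a symmetric $\varepsilon$-Nash equilibrium.*

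*(ii) Let $\mathsf X$ and $\mathsf A$ be finite, let $p$ be strictly positive, and let $p$ and $c$ be Lipschitz in $\mu$. Let each agent's disturbance be a table with independent entries which contains, for every $(x,a)$, a next state drawn from $p(\cdot|x,a,e_t)$ and a bit with mean $(1+c(x,a,e_t))/3$. Suppose that each agent moves according to its table and sees the table afterwards. Then the conclusion of Theorem 3.6 holds.*

## 4. Proof of Theorem 3.3

Define the social costs

$$W(\pi)=J_1(\pi,\dots,\pi),\qquad S(\pi',\pi)=\limsup_{n\to\infty}\frac1N\sum_{i=1}^NJ_{i,n}(\pi',\pi,\dots,\pi).$$

We first find a policy at which no single agent can lower the social cost by $\gamma$. Put $u=\gamma/4$ and $\pi_0=\sigma$. Given $\pi_r$, suppose that some $\pi'$ satisfies $S(\pi',\pi_r)\le W(\pi_r)-\gamma$. Then set

$$\pi_{r+1}=\Big(1-\frac uN\Big)\pi_r+\frac uN\pi'.$$

If there is no such $\pi'$, stop.

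When all agents use $\pi_{r+1}$, let $p_0$, $p_1$ and $p_2$ be the probabilities that none, exactly one, and at least two of them draw $\pi'$. Then

$$p_1=u\Big(1-\frac uN\Big)^{N-1}\ge\frac{3u}4,\qquad p_2\le\frac{u^2}2=\frac{u\gamma}8.$$

Condition the $n$-stage social cost on these three events. By symmetry, and because the upper limit is subadditive,

$$W(\pi_{r+1})\le p_0W(\pi_r)+p_1S(\pi',\pi_r)+p_2\le W(\pi_r)-p_1\gamma+p_2\le W(\pi_r)-\frac{u\gamma}2.$$

Since $0\le W\le1$, the procedure stops at some $r\le2/(u\gamma)$. The policy $\pi^*=\pi_r$ has the form (3.1), with

$$\kappa=N\big(1-(1-u/N)^r\big)\le ru\le2/\gamma,$$

and it satisfies

$$S(\pi',\pi^*)>W(\pi^*)-\gamma\quad\text{for every }\pi'. \tag{4.1}$$

Now let Agent 1 use any policy $\pi'$ while the others use $\pi^*$. Condition on the set $I\subset\{2,\dots,N\}$ of volunteers. In the resulting profile, at most $1+|I|$ policies differ from $\sigma$. Apply Definition 3.2 with $j=1$ to each $i\notin I\cup\{1\}$, and use $J_{i,n}-J_{1,n}\le1$ for $i\in I$. For this profile we obtain

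$$\limsup_{n\to\infty}\Big(\frac1N\sum_iJ_{i,n}-J_{1,n}\Big)\le\theta_0+\theta_1(1+|I|)+\frac{|I|}N.$$

There are finitely many sets $I$, and $E|I|\le\kappa$. Averaging over them gives

$$S(\pi',\pi^*)\le J_1(\pi',\pi^*,\dots,\pi^*)+\theta_0+\Big(\theta_1+\frac1N\Big)(1+\kappa).$$

Together with (4.1) and $1+\kappa\le3/\gamma$, this proves the theorem. ∎

## 5. Proof of Theorem 3.4

We begin with the finite-horizon equilibria.

*Proof of Proposition 2.2.* Let the flow $\nu$ range over the compact convex set $\Xi=\{\mu\}\times\mathcal P_R^{T-1}$. By (1.1), compactness of $\mathsf A$ and backward induction, $Q_t$ and $V_t$ are bounded and jointly continuous in their arguments and in $\nu$.

Fix $\vartheta\in\mathcal P(\mathsf A)$ with full support. Let $\zeta_t(da|x)$ be the probability measure proportional to

$$\big(\eta+V_t(x)-Q_t(x,a,\nu_t)\big)^+\,\vartheta(da).$$

The normalizing constant is positive and continuous in $(x,\nu)$, so $\zeta_t$ is weakly continuous in $(x,\nu)$. By (1.1), the right side of (2.1) defines a continuous map on $\Xi$, with the initial measure kept equal to $\mu$. This map takes values in $\Xi$ because $\alpha R+b\le R$. The Schauder–Tychonoff theorem gives a fixed point, which is the required equilibrium. ∎

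By minorization, $\operatorname{sp}(V_t)\le\operatorname{sp}(Q_t)\le1+(1-\delta)\operatorname{sp}(V_{t+1})$. Hence

$$\operatorname{sp}(V_t)\le\operatorname{sp}(Q_t)\le1/\delta. \tag{5.1}$$

Put $\eta=\varepsilon/16$, and fix $R>b/((1-\alpha)\delta\eta)$. Under any profile, the drift condition gives

$$E[w(x_j(t))\mid x_1(0),\dots,x_N(0)]\le\alpha^tw(x_j(0))+\frac b{1-\alpha}.$$

By the conditional Markov inequality and bounded convergence,

$$\limsup_{t\to\infty}P\big(w(x_j(t))>R\big)\le\delta\eta,\qquad\limsup_{t\to\infty}P(e_t\notin\mathcal P_R)\le\delta\eta. \tag{5.2}$$

For each $\mu\in\mathcal P_R$, choose an equilibrium $(\zeta,\nu)$ from Proposition 2.2 and define

$$\omega_t(\mu')=\max_{w(x)\le R,\ a\in\mathsf A}\big|Q_t(x,a,\mu')-Q_t(x,a,\nu_t)\big|.$$

This function is bounded and continuous, and it vanishes at $\nu_t$.

**Proposition 5.1.** *For each $\mu\in\mathcal P_R$ there are an open neighborhood $\mathcal U_\mu\subset\mathcal P(\mathsf X)$ of $\mu$ and a number $s_\mu>0$ with the following property. Suppose that the initial states are fixed with $e_0\in\mathcal U_\mu$, and that $(k+1)/N\le s_\mu$. Suppose that all but $k$ agents use $\zeta$, while the others use arbitrary measurable functions of the state history. Then $E\,\omega_t(e_t)\le\eta$ for all $t<T$.*

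*Proof.* Take any sequence of such systems with $e_0\to\mu$ and $(k+1)/N\to0$. It suffices to show that $e_t\to\nu_t$ in probability for each $t<T$. For a bounded continuous $f$, put

$$\Phi_f(\mu')=\iiint f(x')\,p(dx'|x,a,\mu')\,\zeta_t(da|x)\,\mu'(dx).$$

This function is continuous by (1.1). Given the state history up to time $t$, the next states of the agents who use $\zeta$ are independent. Therefore

$$E\Big|\int f\,de_{t+1}-\Phi_f(e_t)\Big|\le\sup|f|\,\Big(\frac1{\sqrt N}+\frac{2k}N\Big).$$

If $e_t\to\nu_t$ in probability, it follows that $\int f\,de_{t+1}\to\Phi_f(\nu_t)=\int f\,d\nu_{t+1}$ in probability. A countable family of functions $f$ determines weak convergence, so the claim follows by induction. ∎

Cover $\mathcal P_R$ by finitely many of these neighborhoods, and let $s$ be the smallest of the corresponding numbers $s_\mu$. Let $\ell(\mu')$ be the index of the first neighborhood containing $\mu'$, or $1$ if there is none. This defines $\ell$, the equilibria $(\zeta^l,\nu^l)$ and the policy $\sigma$. We show that $\sigma$ is unbeatable.

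Consider a profile in which at most $k$ policies differ from $\sigma$, and assume first that $(k+1)/N\le s$. Fix a block of $T$ periods starting at a multiple of $T$, and number its times $0,\dots,T-1$. Let $\nu_t,V_t,Q_t,\omega_t$ be the objects selected by the announcement at the start of the block. For any Agent $j$, telescoping gives

$$E\sum_{t<T}c(x_j(t),a_j(t),e_t)=E\,V_0(x_j(0))+\sum_{t<T}E\big[A_j(t)+\Delta_j(t)\big], \tag{5.3}$$

where

$$\begin{aligned}A_j(t)&=Q_t(x_j(t),a_j(t),\nu_t)-V_t(x_j(t)),\\ \Delta_j(t)&=Q_t(x_j(t),a_j(t),e_t)-Q_t(x_j(t),a_j(t),\nu_t).\end{aligned}$$

We have $A_j(t)\ge0$ for every $j$, and $A_i(t)\le\eta$ if Agent $i$ uses $\sigma$. By (5.1),

$$|\Delta_j(t)|\le\omega_t(e_t)1_{\{e_0\in\mathcal P_R\}}+\frac1\delta\Big(1_{\{e_0\notin\mathcal P_R\}}+1_{\{w(x_j(t))>R\}}\Big).$$

Apply Proposition 5.1 conditionally on the history at the start of the block and on the seeds of the agents who do not use $\sigma$. Together with (5.2), this gives $E|\Delta_j(t)|\le3\eta+o(1)$ as the starting time of the block tends to infinity.

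Let Agent $i$ use $\sigma$. Subtracting (5.3) for $j$ from (5.3) for $i$, and averaging over blocks, we get

$$\limsup_{n\to\infty}(J_{i,n}-J_{j,n})\le\frac1{\delta T}+\eta+6\eta\le\frac\varepsilon2.$$

If instead $(k+1)/N>s$, the left side is at most $1<(k+1)/(sN)$. Thus $\sigma$ is $\big(\frac\varepsilon2+\frac1{sN},\frac1{sN}\big)$-unbeatable.

Theorem 3.3 with $\gamma=\varepsilon/4$ gives an equilibrium with $\kappa\le8/\varepsilon$ and error at most

$$\frac{3\varepsilon}4+\frac1{sN}+\frac{12}{\varepsilon N}\Big(\frac1s+1\Big).$$

This is at most $\varepsilon$ for large $N$. ∎

## 6. Proof of Theorem 3.6

We again use blocks of length $T$, but nobody is told the state of the population at the start of a block. We show that the missing information amounts to $O(\log^2N)$ bits, and that so few bits are worth little when $T\gg\log^2N$. On the other hand, a few agents cannot noticeably affect the population within a block when $T\ll N$.

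Write $T=BL$, with integers $B$ and $L$ to be chosen later. The letter $C$ denotes constants that depend only on the data of Assumption 2.

Suppose that two state sequences are driven, from time $t_0$ on, by the same actions and disturbances. Suppose also that each disturbance, given the past and the current action, has a law of the form $q(\cdot|g)$. By Assumption 2(c),

$$E\,d(z_t,z_t')\le\beta^{t-t_0}. \tag{6.1}$$

In particular, their expected total $\hat c$-costs differ by at most $C_0/(1-\beta)$.

Fix $x^\circ\in\mathsf X$. A *plan* is a sequence $\psi$ of measurable maps $\psi_t:\mathsf Y^t\to\mathsf A$, $t<T$. For $\mathbf y\in\mathsf Y^T$, put

$$a_t=\psi_t(y_0,\dots,y_{t-1}),\quad z_0=x^\circ,\quad z_{t+1}=F(z_t,a_t,y_t),\quad\Lambda(\psi,\mathbf y)=\sum_{t<T}\hat c(z_t,a_t,y_t).$$

For $\mathbf g\in\mathsf G^T$, let $q^{\mathbf g}=\bigotimes_tq(\cdot|g_t)$. For $\Gamma\in\mathcal P(\mathsf G^T)$, define

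$$\bar\Gamma=\int q^{\mathbf g}\,\Gamma(d\mathbf g),\qquad U(\psi,\Gamma)=\int\Lambda(\psi,\cdot)\,d\bar\Gamma,\qquad D(\psi,\Gamma)=U(\psi,\Gamma)-\inf_{\psi'}U(\psi',\Gamma).$$

Thus $D(\psi,\Gamma)$ is the regret of $\psi$ against an exogenous flow with law $\Gamma$.

**Proposition 6.1.** *For every $\Gamma^0\in\mathcal P(\mathsf G^T)$ there is a plan $\psi$ such that*
$$D(\psi,\Gamma)\le C\big(B+L\sqrt{B\log M}\big)$$
*for all $M\ge1$ and all probability measures $\Gamma\le M\Gamma^0$.*

*Proof.* Split the block into $B$ segments of length $L$, numbered $s=0,\dots,B-1$. Let $\Lambda_s(\psi)$ be the $\hat c$-cost in segment $s$ when $z$ is reset to $x^\circ$ at the start of that segment. It depends on $\psi$ only through the maps $\psi_t$ in that segment, and $|\Lambda_s|\le C_0L$. By (6.1), for every $\psi$ and $\Gamma$,

$$\Big|U(\psi,\Gamma)-E_{\bar\Gamma}\sum_s\Lambda_s(\psi)\Big|\le CB. \tag{6.2}$$

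Let $\mathcal F_s$ be generated by the disturbances before segment $s$, and let $E^0$ denote expectation under $\bar\Gamma^0$. The essential infimum over $\psi'$ of $E^0[\Lambda_s(\psi')|\mathcal F_s]$ is the infimum over some sequence of plans. In segment $s$, let $\psi$ follow the first plan in this sequence that comes within $1$ of the infimum. This choice is $\mathcal F_s$-measurable, so it defines a plan. For every $\psi'$,

$$E^0[\Lambda_s(\psi)-\Lambda_s(\psi')\mid\mathcal F_s]\le1\quad\text{almost surely}.$$

Put $Z=\sum_s(\Lambda_s(\psi)-\Lambda_s(\psi'))$, and let $u>0$. Jensen's inequality, the bound $\bar\Gamma\le M\bar\Gamma^0$, and Hoeffding's lemma applied to each segment give

$$\exp(uE_{\bar\Gamma}Z)\le M\,E^0e^{uZ}\le M\exp\big(uB+2u^2C_0^2L^2B\big).$$

Optimizing over $u$ yields $E_{\bar\Gamma}Z\le B+C_0L\sqrt{8B\log M}$. The result follows from (6.2). ∎

The functions $\mathbf g\mapsto\int\Lambda(\psi,\cdot)\,dq^{\mathbf g}$ are uniformly bounded. By Assumption 2(b) and Pinsker's inequality, they have a common Lipschitz constant. The Arzelà–Ascoli theorem therefore gives a finite set $\Psi$ of plans such that, for every plan $\psi$, some $\psi'\in\Psi$ satisfies

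$$|U(\psi,\Gamma)-U(\psi',\Gamma)|\le1\quad\text{for all }\Gamma. \tag{6.3}$$

We next define a *reference population*. Let $\mathsf G_N\subset\mathsf G$ be a $1/N$-net with at most $(CN)^m$ points, and let $[\,\cdot\,]$ be a measurable nearest-point map onto it. Put

$$K=\min\Big\{T,\Big\lceil\frac{2\log N}{\log(1/\beta)}\Big\rceil\Big\}.$$

Fix $\rho\in\mathcal P(\Psi)$ and $\mathbf x\in\mathsf X^N$. The population has $N$ members, who draw plans independently from $\rho$. Member $l$ carries two state sequences: $\tilde x_l(t)$, started from $x_l$, and $z_l(t)$, started from $x^\circ$. Both are driven by that member's actions and disturbances. Define

$$\bar g_t=\begin{cases}\Big[\dfrac1N\displaystyle\sum_l\phi(\tilde x_l(t))\Big],&t<K,\\[3mm]\dfrac1N\displaystyle\sum_l\phi(z_l(t)),&K\le t<T.\end{cases} \tag{6.4}$$

Given the past, the disturbances at time $t$ are independent with law $q(\cdot|\bar g_t)$. Let $\Gamma_{\rho,\mathbf x}$ be the law of $\bar{\mathbf g}=(\bar g_t)_{t<T}$.

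**Proposition 6.2.** *There is $\rho\in\mathcal P(\Psi)$ such that*
$$D(\psi,\Gamma_{\rho,\mathbf x})\le C\big(B+L\sqrt B\log N\big)$$
*for every $\psi$ in the support of $\rho$ and every $\mathbf x\in\mathsf X^N$.*

*Proof.* First fix any $\rho$. For $\mathbf h\in\mathsf G_N^K$, modify the reference population by setting $\bar g_t=h_t$ for $t<K$. The resulting law $\Gamma_\rho^{\mathbf h}$ of $\bar{\mathbf g}$ does not depend on $\mathbf x$.

Consider the event that the rounded averages in (6.4) equal $h_t$ for all $t<K$. Along any history in this event, the original and the modified constructions use the same transition kernels and produce the same flow. They therefore give the same probability to each measurable subset of the event. Summing over $\mathbf h$, we obtain

$$\Gamma_{\rho,\mathbf x}\le\sum_{\mathbf h}\Gamma_\rho^{\mathbf h}=M\Gamma^0_\rho.$$

Here $M=|\mathsf G_N|^K$, so that $\log M\le C\log^2N$, and $\Gamma^0_\rho$ is a probability measure that does not depend on $\mathbf x$.

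Put $\bar D(\psi,\rho)=\sup_{\mathbf x}D(\psi,\Gamma_{\rho,\mathbf x})$. Proposition 6.1 and (6.3) show that, for every $\rho$,

$$\min_{\psi\in\Psi}\bar D(\psi,\rho)\le D_0:=C\big(B+L\sqrt B\log N\big).$$

The function $\bar D(\psi,\cdot)$ is continuous, because

$$|D(\psi,\Gamma)-D(\psi,\Gamma')|\le4C_0T\|\Gamma-\Gamma'\|,\qquad\|\Gamma_{\rho,\mathbf x}-\Gamma_{\rho',\mathbf x}\|\le N\|\rho-\rho'\|.$$

Map $\rho$ to the probability vector on $\Psi$ proportional to $(D_0+1-\bar D(\psi,\rho))^+$. This map is well defined and continuous, so it has a fixed point by Brouwer's theorem. Every $\psi$ in the support of the fixed point satisfies $\bar D(\psi,\rho)<D_0+1$. ∎

Let $\sigma$ be the policy that, in each block, draws a fresh plan from this $\rho$ and applies it to the agent's own disturbances in that block.

**Proposition 6.3.** *The policy $\sigma$ is $(\theta_0,\theta_1)$-unbeatable, with*

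$$\theta_0=C\Big(\frac1L+\frac{\log N}{\sqrt B}+\sqrt{\frac TN}\Big),\qquad\theta_1=C\sqrt{\frac TN}.$$

*Proof.* Take a profile and $i,j,k$ as in Definition 3.2. Fix a block and number its times $0,\dots,T-1$. Condition on the history at its start and on the seeds of the agents who do not use $\sigma$. Let $\mathbf x$ be the configuration of states at that time.

Under (I2), each agent who does not use $\sigma$ now follows a fixed plan, because its future observations are functions of its own disturbances. The other agents draw plans independently from $\rho$.

Let $I$ consist of $i$, $j$ and the agents who do not use $\sigma$, so that $|I|\le k+2$. We form a population of $N$ members as follows. For $l\notin I$, member $l$ is Agent $l$. For $l\in I$, member $l$ is a fictitious agent who starts from $x_l$, draws an independent plan from $\rho$, and has no effect on the game. The fictitious agents receive their own conditionally independent disturbances with law $q(\cdot|g_t)$, where $g_t=g(e_t)$.

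Let $P$ be the joint law of all plans and disturbances, real and fictitious. Compute $\bar g_t$ from the $N$ members by (6.4). Three errors separate $\bar g_t$ from $g_t$.

- Replacing the agents in $I$ changes the average of $\phi$ by at most $|I|\operatorname{diam}(\mathsf G)/N$.
- For $t<K$, rounding changes it by at most $1/N$.
- For $K\le t<T$, replacing $\tilde x_l$ by $z_l$ gives a mean square error of at most $C_0^2\beta^t\le C_0^2/N^2$, by (6.1) and $d\le1$.

Consequently,
$$E_P|g_t-\bar g_t|^2\le C(k+2)^2/N^2.$$

Let $P'$ be the law obtained when every disturbance at time $t$ is drawn from $q(\cdot|\bar g_t)$ instead. There are at most $2N$ disturbances in each period. The chain rule for relative entropy and Assumption 2(b) give

$$H(P|P')\le2NC_0\sum_{t<T}E_P|g_t-\bar g_t|^2\le C(k+2)^2\frac TN.$$

Hence $\|P-P'\|\le C(k+2)\sqrt{T/N}$.

Under $P'$, the $N$ members form the reference population, and the real agents in $I$ do not affect it. Thus $\bar{\mathbf g}$ has law $\Gamma_{\rho,\mathbf x}$ and is independent of the plans of those agents. Given $\bar{\mathbf g}$ and these plans, the disturbance sequence of each real agent in $I$ has law $q^{\bar{\mathbf g}}$. Write $\psi^i,\psi^j$ and $\mathbf y_i,\mathbf y_j$ for the plans and disturbances of Agents $i$ and $j$. By Proposition 6.2,

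$$E_{P'}\big[\Lambda(\psi^i,\mathbf y_i)-\Lambda(\psi^j,\mathbf y_j)\big]\le\sum_{\psi\in\Psi}\rho(\psi)D(\psi,\Gamma_{\rho,\mathbf x})\le C\big(B+L\sqrt B\log N\big).$$

Passing back to $P$ adds at most $CT(k+2)\sqrt{T/N}$. By (6.1), replacing $x^\circ$ by the true initial states adds at most $C$. Finally, by Assumption 2(a), the expected difference of the $\hat c$-costs equals that of the true costs, since $c_0$ cancels.

The resulting bound holds in every block and for every history. Dividing by $T=BL$ and averaging over blocks proves the proposition. ∎

To complete the proof of Theorem 3.6, put $r=(\log^2N/N)^{1/7}<1$, and choose

$$L=\lceil1/r\rceil,\qquad B=\lceil r^{-2}\log^2N\rceil.$$

For $N\ge3$ we have $T\le4r^{-3}\log^2N=4Nr^4$ and $1/N\le r^2$. Proposition 6.3 gives $\theta_0\le Cr$ and $\theta_1\le Cr^2$. Theorem 3.3 with $\gamma=r$ now yields a symmetric $Cr$-Nash equilibrium. ∎

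*Proof of Corollary 3.7.* (i) We may assume $\varepsilon<1$. Let $\mathsf G$ be a closed ball containing $\phi(\mathsf X)$. Let $q(\cdot|g)$ be the law of $g+v$, where $v$ has the law of the noise, and put $F(x,a,y)=f(x,a)+y$. An agent recovers its disturbances from its own states and actions, so its information is that of (I2).

Assumption 2(b) holds for Gaussian shifts. Choose $R>0$ such that the range of $f$ has diameter at most $\beta R$, and put $d(x,x')=\min\{1,|x-x'|/R\}$. Then the conditions on $F$ and $\phi$ in Assumption 2(c) hold.

It remains to treat the cost. The functions $g\mapsto E\,u(g+v)$, with $u$ bounded and measurable, are dense in $C(\mathsf G)$. Indeed, a finite signed measure that annihilates them has zero convolution with a Gaussian law, and so has zero Fourier transform.

Take a fine continuous partition of unity $(\chi_s)$ on $\mathsf G$, with a point $g_s$ in the support of each $\chi_s$. Approximate each $\chi_s$ uniformly by a function $g\mapsto E\,u_s(g+v)$, and put

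$$\hat c(x,a,y)=\sum_sc_1(x,a,g_s)\,u_s(y).$$

This function is bounded and Lipschitz with respect to $d$. If the approximations are fine enough, then $c'(x,a,\mu)=\int\hat c(x,a,y)\,q(dy|g(\mu))$ is uniformly within $\varepsilon/4$ of $c$.

Theorem 3.6, applied to the cost $(1+c')/3$, gives an $\varepsilon/2$-Nash equilibrium for $c'$ when $N$ is large. This is an $\varepsilon$-Nash equilibrium for $c$.

(ii) Let $\phi(x)$ be the unit vector indexed by $x$, let $\mathsf G$ be the simplex, and let $d$ be the discrete metric. Let $F$ read the next state from the table, and let $\hat c$ be three times the corresponding bit, minus one. Then Assumption 2(a) holds.

The probabilities defining each entry are Lipschitz in $\mu$ and bounded away from zero. Bounding relative entropy by the $\chi^2$-divergence gives (b). Two independent next-state entries agree with probability at least $\min p>0$, which gives (c). ∎

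## 7. Conclusion

We have constructed approximate Nash equilibria for average-cost games in which the population enters the dynamics and need not be stable. Under Assumption 1, occasional finite-valued announcements suffice, and all but a bounded expected number of agents use mean-field policies. Under Assumption 2, private observation of states and disturbances suffices, with a polynomial rate.

The equilibrium inequalities concern expected costs before the volunteers are drawn. The policy of the volunteers depends on $N$ and is not explicit, and we do not claim that the exponent $1/7$ is optimal. We have also not settled the case of a general model under Assumption 1 in which agents observe only their own states. There an agent's actions can change what it learns, and its costs need not be estimable from its observations, so Proposition 6.1 does not apply.
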